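# Small-batch Muon flow with Gaussian probes balances its factors by shape, with an exact conservation law at batch size two

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on $\|M-PQ^\top\|_F^2$ conserves $P^\top P-Q^\top Q$ from any starting point. The known analogue for Muon holds only after the weights align. We ask whether minibatch noise can give Muon a conservation law that needs no alignment. We study the mean flow (the small-step limit) for $P\in\mathbb R^{n\times d}$ and $Q\in\mathbb R^{m\times d}$, $d\le\min(n,m)$, when each gradient is estimated from $B$ fresh Gaussian probes. We prove three results:

1. Without momentum and at $B=2$, the flow exactly conserves $\frac1m\mathbb E\|Z^\top P\|_*-\frac1n\mathbb E\|ZQ\|_*$, where $Z$ is a standard Gaussian $n\times m$ matrix. This holds for every target and initialization.
2. Without momentum, and if $nm>1$, there are no other smooth target-independent laws. At $B=2$ every law is locally a function of this one. At every other batch size, every law is locally constant.
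3. Take a target of fixed rank $d$ and fixed spectrum, large comparable widths $n\ge m$, any fixed momentum, and $B\le\sqrt n$. From small Gaussian initialization, with high probability, the flow reaches an exact factorization with $Q^\top Q=\frac nmP^\top P+\mathcal O(B/n)$.

In the third setting, scaling each factor's learning rate by the square root of its height restores balance up to $\mathcal O(B/n)$.

## 1 Introduction

| | Gradient flow | Full-batch Muon (Rhee et al.) | Minibatch Muon (this paper) |
|---|---|---|---|
| Conserved quantity | $P^\top P-Q^\top Q$ | $\sqrt{P^\top P}-\sqrt{Q^\top Q}$ | one scalar, at $B=2$ without momentum |
| Needs alignment | no | yes | no |
| Solution from vanishing initialization | balanced | balanced (heuristic and empirical) | $nP^\top P\approx mQ^\top Q$, in the setting of Theorem 5 |

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of a momentum buffer. The polar factor of a matrix with compact SVD $X=U\Sigma V^\top$ is $\widehat X=UV^\top$. We apply Muon to the loss $\frac12\|R\|_F^2$, where $R=M-PQ^\top$, in the stochastic form used by Rhee, Simon and Karkada (2026, Appendices B and C). Each step draws $B$ fresh standard Gaussian probes $A_i\in\mathbb R^{n\times m}$ and sets

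$$
G=\frac1B\sum_{i=1}^B\langle A_i,R\rangle A_i,\qquad
\begin{aligned}\mathcal B_P&\leftarrow\beta\mathcal B_P+GQ,&P&\leftarrow P+\eta\widehat{\mathcal B_P},\\ \mathcal B_Q&\leftarrow\beta\mathcal B_Q+G^\top P,&Q&\leftarrow Q+\eta\widehat{\mathcal B_Q}.\end{aligned}\tag{Muon}
$$

The buffers start at zero, both are updated before the weights, and $0\le\beta<1$.

Rhee et al. observe that full-batch Muon conserves $\|P\|_*-\|Q\|_*$ after alignment, though not before. In their experiments it reaches *balanced* solutions, $P^\top P=Q^\top Q$, with one exception. Under minibatch noise with $n>m$, the factor $Q$ ends up larger than $P$ at every initialization scale they test. They conjecture that unequal signal-to-noise ratios, in proportion $\sqrt{m/n}$, break the conservation law.

We ask the opposite question: can noise *create* a conservation law? It can, and the new law predicts such an imbalance.

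1. At batch size two without momentum, the expected update is exactly linear in the normalized residual. This yields a conservation law, and Section 3 shows that no other law and no other batch size works.
2. For wide factors, every small batch size has nearly the same mean flow up to speed, with or without momentum (Section 4).
3. For wide factors and a target of rank $d$, this flow can be followed from small random initialization to zero loss (Section 5). The final balance defect is

$$
\boxed{\;\|P^\top P-Q^\top Q\|_F^2=\frac{(n-m)^2}{nm}\,\|M\|_F^2+\mathcal O(B/n).\;}
$$

### 1.1 Setup and notation

Throughout, $d\le\min(n,m)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_d$ for the $d$-th singular value. We set $|X|=(X^\top X)^{1/2}$, $\operatorname{sym}X=(X+X^\top)/2$ and $\bar R=R/\|R\|$. The matrix $Z\in\mathbb R^{n\times m}$ is standard Gaussian, and $Z^\perp=Z-\langle Z,\bar R\rangle\bar R$.

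Splitting each probe into its component along $\bar R$ and the rest gives $G\overset{d}{=}\frac{\|R\|}B(\chi^2\bar R+\chi Z^\perp)$, where $\chi$ is an independent chi variable with $B$ degrees of freedom. At frozen weights, the stationary sum $\sum_{j\ge0}\beta^jG_j$ is therefore a positive multiple of $\xi\bar R+Z^\perp$, where

$$
\xi=\nu^{-1}\sum_j\beta^j\chi_j^2,\qquad \nu^2=\sum_j\beta^{2j}\chi_j^2,
$$

and $\xi$ is independent of $Z$. The **mean flow** is

$$
\dot P=\mathbb E\,\widehat{(\xi\bar R+Z^\perp)Q},\qquad \dot Q=\mathbb E\,\widehat{(\xi\bar R+Z^\perp)^\top P}.\tag{1}
$$

A solution is a Lipschitz curve satisfying (1) at almost every time, stopped when $R=0$. Appendix A shows that, in the setting of Section 5, the iterates converge to it as $\eta\to0$.

We will use the moment bounds

$$
\mathbb E\xi\ge c\sqrt B,\qquad \mathbb E\xi^3\le C_\beta B^{3/2}.\tag{2}
$$

The first holds because $\xi\ge\nu\ge\chi_0$. The second is immediate for $\beta=0$. For $\beta>0$, the bound $\nu^2\ge\beta^{14}\sum_{j<8}\chi_j^2$ gives $\mathbb E\nu^{-6}\le C_\beta B^{-3}$, and Cauchy–Schwarz finishes the proof.

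We also use a standard inequality (cf. Li, 1995). If $X$ has full column rank $d$, then for every $Y$ of the same shape,

$$
\langle X-Y,\widehat X-\widehat Y\rangle\ge\langle X,\widehat X-\widehat Y\rangle\ge\tfrac12\sigma_d(X)\|\widehat X-\widehat Y\|^2,
\quad\text{so}\quad\|\widehat X-\widehat Y\|\le\frac{2\|X-Y\|}{\sigma_d(X)}.\tag{3}
$$

Indeed, $\langle Y,\widehat Y-\widehat X\rangle\ge0$. The middle term equals $\operatorname{tr}\big(|X|(I-\operatorname{sym}\widehat X^\top\widehat Y)\big)$, and $2(I-\operatorname{sym}\widehat X^\top\widehat Y)\succeq(\widehat X-\widehat Y)^\top(\widehat X-\widehat Y)$.

## 2 Related Work

**Muon in matrix factorization.** The model, the aligned conservation law and the rectangular anomaly come from Rhee et al. (2026). Ma et al. (2026) prove condition-number-free convergence for symmetric factorization. Kang et al. (2026) prove uniform spectral growth for a smoothed flow, and show that its scalar version has no polynomial invariant. Both analyses use exact gradients.

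**Muon under noise.** Closest to Section 5 is Jacobs and Burkholz (2026). They derive a $\tanh^2$ learning curve as a large-noise approximation, assuming diagonal noise, aligned singular vectors and balanced initialization. That curve is theirs. We prove it for the actual probe noise, with momentum and from random initialization, and find that the factors need not be balanced.

Xie (2026) and Chen et al. (2026) show, for a single matrix under additive isotropic noise, that the mean polar factor is linear in the signal to first order. In our setting the signal norm is not small compared with the entrywise noise, and the noise is multiplied by a possibly ill-conditioned factor. Paquette et al. (2026) study batch-size regimes in matrix least squares.

**Conservation laws.** Du et al. (2018) use the gradient flow law to explain balancing. Marcotte et al. (2023) count target-independent laws through Lie brackets, and we use their definition and method. The observation that a sign becomes linear under sampling weighted by $|\langle z,r\rangle|$ also appears in classical simulations of quantum correlations (Degorre et al., 2005). We know of no earlier exact law for minibatch Muon on unaligned matrix factors.

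## 3 Learning dynamics without weight alignment

For a matrix $X$, let $Z_k$ be standard Gaussian with $k$ rows and a compatible number of columns. Define

$$
w_k(X)=\frac1k\,\mathbb E\|Z_kX\|_*,\qquad\boxed{\;H(P,Q)=w_m(P)-w_n(Q).\;}
$$

Each $w_k$ is a norm that depends only on the singular values. A **conservation law** is a smooth function on an open set of full-rank pairs $(P,Q)$ whose derivative along (1) vanishes for every target $M$.

**Theorem 1.** *Let $\beta=0$ and $nm>1$.*

*(a) If $B=2$, then $H$ is constant along every solution of (1), including through changes of rank.*

*(b) If $B=2$, every conservation law is locally a function of $H$.*

*(c) If $B\ne2$, every conservation law is locally constant.*

Put $\Phi_k(X)=\frac1k\mathbb E[Z_k^\top\widehat{Z_kX}]$. This is always a subgradient of $w_k$, and at full rank it is the gradient. It is diagonal when $X$ is diagonal, by invariance of $w_k$ under sign changes of rows and columns.

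At full rank, $w_k(X)$ is real analytic in $X$, and so is $\mathbb E[p(Z_k)\widehat{Z_kX}]$ for any polynomial $p$. To see this, write $X=\Gamma X_0$ locally, with $\Gamma=I+(X-X_0)X_0^+$, and substitute $Z_k\to Z_k\Gamma^{-1}$ in the Gaussian integral.

Orthogonal changes of basis in $\mathbb R^n$ and $\mathbb R^m$ preserve our family of flows and permute the components of the full-rank set transitively. So the analytic conditions below need only be checked at one point.

### 3.1 The law at batch size two

For $\beta=0$, the variable $\xi$ has density proportional to $x^{B-1}e^{-x^2/2}$ on $x>0$. Hence, for every bounded odd function $h$,

$$
\mathbb E\,h(\xi\bar R+Z^\perp)=\frac{\mathbb E[\kappa_B(\langle Z,\bar R\rangle)\,h(Z)]}{\mathbb E|Z_{11}|^{B-1}},\qquad\kappa_B(x)=\operatorname{sign}(x)|x|^{B-1}.\tag{4}
$$

At $B=2$ the kernel is $\kappa_2(x)=x$.

Let $z_i^\top$ and $u_i^\top$ be the rows of $Z$ and $\widehat{ZQ}$. Invariance under sign changes and permutations of rows gives $\mathbb E[z_iu_j^\top]=\mathbf 1_{i=j}\Phi_n(Q)$. Therefore

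$$
\mathbb E[\langle Z,R\rangle\widehat{ZQ}]=R\,\Phi_n(Q),\qquad\mathbb E[\langle Z,R\rangle\widehat{Z^\top P}]=R^\top\Phi_m(P),
$$

and at $B=2$ the flow is exactly

$$
\dot P=\sqrt{\pi/2}\;\bar R\,\Phi_n(Q),\qquad\dot Q=\sqrt{\pi/2}\;\bar R^\top\Phi_m(P).\tag{5}
$$

*Proof of Theorem 1(a).* Along a Lipschitz curve, the derivative of a convex function is almost everywhere the pairing of the velocity with any subgradient. (Apply the subgradient inequality forward and backward in time.) So

$$
\tfrac d{dt}w_m(P)=\sqrt{\pi/2}\,\langle\Phi_m(P),\bar R\,\Phi_n(Q)\rangle=\tfrac d{dt}w_n(Q).\qquad\square
$$

The law already forbids balance for rectangular targets of every size.

**Corollary 2.** *Let $B=2$, $\beta=0$, $n>m$ and $\operatorname{rank}M\ge d$. There is $c>0$ such that every solution starting within $c$ of the origin stays at distance at least $c$ from every balanced minimizer.*

*Proof.* Let $X$ have full column rank $d\le k$. Put $W=Z_{k+1}X$, and let $W_i$ be $W$ with row $i$ set to zero. Then

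$$
\|W\|_*=\frac1k\sum_{i=1}^{k+1}\langle\widehat W,W_i\rangle<\frac1k\sum_{i=1}^{k+1}\|W_i\|_*
$$

almost surely. Strictness follows from (3), since $\widehat{W_i}$ has a zero row and $\widehat W$ does not. Thus $w_{k+1}(X)<w_k(X)$.

It follows that $H>0$ on the compact set of balanced minimizers. Since $H$ is Lipschitz, conserved, and zero at the origin, the claim follows. $\square$

### 3.2 There is only one law

*Proof of Theorem 1(b).* By (5), a conservation law $F$ is annihilated by the vector fields

$$
\mathcal X_R=(R\,\Phi_n(Q),\,R^\top\Phi_m(P)),\qquad R\text{ a constant matrix},
$$

and hence by their brackets. We show that these fields and brackets span a hyperplane at $P=\binom I0$, $Q=\binom I0$.

At this point $\Phi_k=c_k\binom I0$ with $c_k>0$. The off-diagonal blocks of $R$ produce all variations of the bottom blocks of $P$ and $Q$. We may therefore restrict $P,Q,R$ to their leading $d\times d$ blocks, where $\mathcal X_R=(c_nR,c_mR^\top)$. This settles $d=1$, so let $d\ge2$.

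Consider the Hessian of $w_k$ at $I$. It kills $I$, by homogeneity. It multiplies skew matrices by $c_k$, because $\Phi_k(O)=c_kO$ for orthogonal $O$. By irreducibility under conjugation, it multiplies traceless symmetric matrices by a scalar $c_k\theta_k$.

We claim that $0<\theta_k<1$. Let $E\neq0$ be traceless symmetric, let $Z_k=U\operatorname{diag}(\sigma_i)V^\top$, and put $\tilde E=V^\top EV$. The second derivative of the nuclear norm gives

$$
0<kc_k\theta_k\|E\|^2=\mathbb E\sum_{i<j}\frac{(\sigma_i-\sigma_j)^2}{\sigma_i+\sigma_j}\tilde E_{ij}^2<\mathbb E\operatorname{tr}(|Z_k|E^2)=kc_k\|E\|^2 .
$$

For traceless symmetric $E,E'$ and skew $\Omega$, the brackets at the base point are

$$
\begin{aligned}
[\mathcal X_E,\mathcal X_{E'}]&=c_nc_m\big(\theta_n[E',E],\;\theta_m[E',E]\big),\\
[\mathcal X_E,\mathcal X_\Omega]&=c_nc_m\big(\theta_n\Omega E+E\Omega,\;-\theta_m\Omega E-E\Omega\big).
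\end{aligned}
$$

The commutators $[E',E]$ span the skew matrices. Together with $\mathcal X_\Omega=(c_n\Omega,-c_m\Omega)$, the first line therefore spans all pairs of skew matrices.

The symmetric part of the second line is proportional to $\big((1-\theta_n)[E,\Omega],-(1-\theta_m)[E,\Omega]\big)$, and the $[E,\Omega]$ span the traceless symmetric matrices. Together with $\mathcal X_E=(c_nE,c_mE)$, this spans all pairs of traceless symmetric matrices. Adding $\mathcal X_I$ gives a hyperplane.

By analyticity, the span is a hyperplane on a dense set of full-rank pairs. There $\nabla F$ is parallel to $\nabla H$, and by continuity this holds everywhere. Since $\nabla H\ne0$, $F$ is locally a function of $H$. $\square$

### 3.3 Other batch sizes have no law

*Proof of Theorem 1(c).* Let $F$ be a conservation law. At a given point, set

$$
h(Z)=\langle\nabla_PF,\widehat{ZQ}\rangle+\langle\nabla_QF,\widehat{Z^\top P}\rangle.
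$$

This function is odd and invariant under positive scaling. By (4), $\mathbb E[\kappa_B(\langle Z,\bar R\rangle)h(Z)]=0$ for every unit $\bar R$.

We use the Funk–Hecke theorem (Groemer, 1996). On the unit sphere of $\mathbb R^{nm}$, the operator with kernel $\kappa(\langle u,v\rangle)$ multiplies spherical harmonics of degree $j$ by $\lambda_j=\mathbb E[\kappa(x)C_j(x)]/C_j(1)$. Here $x$ is a coordinate of a uniform point and $C_j$ is the Gegenbauer polynomial.

We have $C_1=x$ and $C_3=(nm+2)x^3-3x$. The moments $\mu_j=\mathbb E|x|^j$ satisfy $\mu_{j+2}=\frac{j+1}{j+nm}\mu_j$. So for $\kappa=\kappa_B$,

$$
\boxed{\;\lambda_1=\mu_B,\qquad\lambda_3=\frac{B-2}{B+nm}\,\mu_B.\;}
$$

For $B\ne2$ both are nonzero. Hence $\mathbb E[p(Z)h(Z)]=0$ for every odd polynomial $p$ of degree at most three.

Taking $p$ linear shows that $F$ is also conserved by (5). By part (b), $\nabla F$ is a multiple of $\nabla H$. If that multiple is nonzero somewhere, then on an open set

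$$
\mathbb E\Big[p(Z)\Big(\langle\Phi_m(P),\widehat{ZQ}\rangle-\langle\Phi_n(Q),\widehat{Z^\top P}\rangle\Big)\Big]=0\tag{6}
$$

for all such $p$. By analyticity, (6) then holds at every full-rank pair.

Assume $n\ge2$, transposing if necessary. Take $p=Z_{11}(Z_{21}^2-1)$, and let $P$ and $Q$ be diagonal with entries $(1,\varepsilon,\dots,\varepsilon)$. Both $\Phi$'s are diagonal, so (6) involves only the diagonal entries of the polar factors. The entries $(j,j)$ with $j>1$ contribute nothing, as one sees by negating the first row or the first column of $Z$.

Let $z$ be the first column of $Z$ and $z'$ its first row. As $\varepsilon\to0$,

$$
(\widehat{ZQ})_{11}\to\frac{Z_{11}}{\|z\|},\qquad(\widehat{Z^\top P})_{11}\to\frac{Z_{11}}{\|z'\|},\qquad\Phi_m(P)_{11}\to\frac{\mathbb E\|z'\|}m.
$$

Since $Z_{21}$ is independent of $z'$, the left side of (6) tends to

$$
\frac{\mathbb E\|z'\|}m\operatorname{Cov}\big(Z_{21}^2,\;Z_{11}^2/\|z\|\big).
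$$

This is negative, because $Z_{11}^2/\|z\|$ is strictly decreasing in $Z_{21}^2$. That contradicts (6). $\square$

## 4 Why small batches behave like batch size two

We first identify the norms $w_k$ for wide factors.

**Lemma 3.** *If $k\ge d+2$ and $X$ has full column rank $d$, then $\Phi_k(X)=k^{-1/2}\widehat XK$, where $K$ is symmetric with eigenvalues in $[\sqrt{1-(d+1)/k},\,1]$. The ratio $\sqrt k\,w_k(X)/\|X\|_*$ lies in the same interval.*

*Proof.* By equivariance, take $X=\binom D0$ with $D$ positive diagonal. Then $\Phi_k(X)$ is diagonal, and $kX^\top\Phi_k(X)=\mathbb E\,\Gamma^{1/2}$ for the Wishart matrix $\Gamma=X^\top Z_k^\top Z_kX$. Operator concavity of $t^{1/2}$ and operator convexity of $t^{-1/2}$ give

$$
\sqrt{k-d-1}\,D=(\mathbb E\,\Gamma^{-1})^{-1/2}\preceq\mathbb E\,\Gamma^{1/2}\preceq(\mathbb E\,\Gamma)^{1/2}=\sqrt k\,D.
$$

Finally, $w_k(X)=\langle X,\Phi_k(X)\rangle$. $\square$

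For wide factors, then, $H\approx\|P\|_*/\sqrt m-\|Q\|_*/\sqrt n$. This is the Hamiltonian of Rhee et al. with weights set by the shapes.

**Proposition 4.** *Let $n\ge\max(4d,16)$ and let $Q$ have full rank. For every $B$ and $\beta$,*

$$
\big\|\dot P-\mathbb E\xi\cdot\bar R\,\Phi_n(Q)\big\|\le C_\beta\,\frac Bn\cdot\frac{\mathbb E\xi}{\sqrt n}\,\|\bar R\widehat Q\|.
$$

*The constant depends only on $\beta$. The symmetric statement holds for $\dot Q$.*

*Proof.* We first bound derivatives of the polar factor uniformly in a right multiplier. First-order bounds of this kind are due to Li (1997). If $W$ has full column rank $d$ and $D$ is invertible, we claim that

$$
\Big\|\partial_s^j\,\widehat{(W+sA)D}\,\big|_{s=0}\Big\|\le2\,j!\,\Big(\frac{5\|A\|}{\sigma_d(W)}\Big)^j\qquad(j\ge1).\tag{7}
$$

Write $WD=U\Sigma V^\top$ and $E=AW^+U$, so that $(W+sA)DV=(U+sE)\Sigma$. Put $F=s(U^\top E+E^\top U)+s^2E^\top E$. The polar factor of $(U+sE)\Sigma$ is $(U+sE)J$, where $J=\Sigma(\Sigma(I+F)\Sigma)^{-1/2}$.

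The formula $X^{-1/2}=\frac2\pi\int_0^\infty(X+\lambda^2)^{-1}d\lambda$ gives the columns of $J$:

$$
Je_i=\int_0^\infty(I+\Gamma_\lambda F)^{-1}e_i\;\frac{2\Sigma_{ii}\,d\lambda}{\pi(\Sigma_{ii}^2+\lambda^2)},\qquad\Gamma_\lambda=\Sigma^2(\Sigma^2+\lambda^2)^{-1}.
$$

This integral is against a probability measure, and $0\preceq\Gamma_\lambda\preceq I$.

For complex $s$ with $|s|\le\sigma_d(W)/(5\|A\|)$, we have $\|sE\|\le\frac15$ and $\|F\|\le\frac12$. On this disc $J$ is holomorphic, and $\|(J-I)e_i\|\le2\|Fe_i\|$. Hence $\|J-I\|\le1$ and $\|(U+sE)J-U\|\le2$. Cauchy's estimate gives (7).

Now put $A=\bar R\widehat Q$, $W(x)=(x\bar R+Z^\perp)\widehat Q$ and $\psi(x)=\mathbb E\,\widehat{W(x)|Q|}$, so that $\dot P=\mathbb E\psi(\xi)$. Let $V_\perp$ have $n-d$ orthonormal columns orthogonal to those of $A$. For every $x$,

$$
\sigma_d(W(x))\ge\sigma_d(V_\perp^\top Z\widehat Q),\qquad\mathbb E\,\sigma_d(V_\perp^\top Z\widehat Q)^{-3}\le Cn^{-3/2}.\tag{8}
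$$

The moment bound follows from Halko et al. (2011, Proposition 10.4). For a standard Gaussian $(k+p)\times k$ matrix with $k\ge2$ and $p\ge4$, and for $t\ge1$, it states that

$$
\mathbb P\Big(\sigma_k^{-1}\ge\frac{e\sqrt{k+p}}{p+1}\,t\Big)\le t^{-(p+1)}.
$$

We apply it with $k=\max(d,2)$ and $p=n-d-k\ge n/2$, appending a column if $d=1$.

The function $\psi$ is odd, and $\|A\|\le1$. So (7) and (8) give

$$
\|\psi(x)-x\psi'(0)\|\le C|x|^3\|A\|n^{-3/2}.
$$

Averaging this over the chi law with two degrees of freedom, whose mean is $\sqrt{\pi/2}$, and using (5) gives $\|\psi'(0)-\bar R\Phi_n(Q)\|\le C\|A\|n^{-3/2}$. Averaging instead over $\xi$ and using (2) proves the proposition. $\square$

## 5 Learning dynamics from small random initialization

Let $M$ have rank $d$. By rotational invariance, we may take $M=\begin{pmatrix}S&0\\0&0\end{pmatrix}$ with $S=\operatorname{diag}(s_1\ge\dots\ge s_d>0)$. As in Rhee et al., the initial entries of $P$ and $Q$ are independent $\mathcal N(0,\alpha^2/n)$ and $\mathcal N(0,\alpha^2/m)$. Define

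$$
a=\sqrt{n/m},\qquad X=\sqrt a\,P,\qquad Y=Q/\sqrt a,\qquad d\tau=\frac{\mathbb E\xi}{(nm)^{1/4}}\frac{dt}{\|R\|},
$$

and let $T(\tau)=\sqrt S\tanh(\tau\sqrt S)$.

**Theorem 5.** *Fix $d$, $S$, $\beta\in[0,1)$ and $\Lambda\ge1$. There is a constant $C$ such that the following holds with probability tending to one as $n\to\infty$, uniformly over*

$$
n/\Lambda\le m\le n,\qquad B\le\sqrt n,\qquad0<\alpha\le n^{-2}.
$$

*The mean flow keeps both factors at full rank and reaches zero loss at a time $t_*\le C\sqrt{n/B}$, which corresponds to $\tau=\infty$. For every $\tau\in[0,\infty]$ there is an orthogonal $O$ with*

$$
\Big\|X-\binom{T(\tau)O}0\Big\|+\Big\|Y-\binom{T(\tau)O}0\Big\|\le C\,\frac Bn.\tag{9}
$$

*In particular, $Q^\top Q=\frac nmP^\top P+\mathcal O(B/n)$ at time $t_*$.*

Thus the singular values of $PQ^\top$ follow $s_i\tanh^2(\tau\sqrt{s_i})$ up to $\mathcal O(B/n)$, and the time bound does not depend on $\alpha$. The defect formula in the introduction follows from $(a-a^{-1})^2=(n-m)^2/(nm)$.

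The proof fills the rest of this section. Constants depend only on $d,S,\beta,\Lambda$, and $n$ is large. Put

$$
\delta=B/n,\qquad L=(\log n)^{16d},\qquad\epsilon=n^{-1/2}L.
$$

Primes denote $d/d\tau$. While the factors have full rank and $R\neq0$, Lemma 3 and Proposition 4 give

$$
X'=R\widehat Y+\mathcal O(\delta\|R\widehat Y\|),\qquad Y'=R^\top\widehat X+\mathcal O(\delta\|R^\top\widehat X\|),\qquad R=M-XY^\top.\tag{10}
$$

The estimates below maintain both conditions. Subscript 1 denotes the top $d$ rows and subscript 2 the rest. For example, $\widehat X_1$ is the top block of $\widehat X$.

### 5.1 Linear growth of the initial overlap

Put $x=X_1/\alpha$, $y=Y_1/\alpha$, $u=\tau/\alpha$ and $z_\pm=x\pm\sqrt a\,y$. With probability tending to one, the initialization satisfies

$$
\|x\|+\|y\|\le\frac{\log n}{\sqrt n},\qquad\sigma_d(z_+)\ge\frac1{\sqrt n\log n},
$$

$$
\|\alpha^{-2}X_2^\top X_2-aI\|+\|\alpha^{-2}Y_2^\top Y_2-a^{-1}I\|\le\frac{\log n}{\sqrt n}.
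$$

The rest of the proof is deterministic on this event.

For $u\le L$, the speeds in (10) are bounded, so $\|X\|+\|Y\|\le C\alpha L$ and $R=M+\mathcal O(n^{-3})$. Thus $X_2'$ and $Y_2'$ are $\mathcal O(\delta)$, and the two normalized Gram matrices stay within $\mathcal O(\epsilon)$ of $aI$ and $a^{-1}I$. Consequently,

$$
\begin{aligned}
dx/du&=Sy\,(y^\top y+a^{-1}I)^{-1/2}+\mathcal O(\epsilon\|y\|+n^{-3}),\\
dy/du&=Sx\,(x^\top x+aI)^{-1/2}+\mathcal O(\epsilon\|x\|+n^{-3}).
\end{aligned}\tag{11}
$$

Let $\zeta^2=\|z_+\|^2+\|z_-\|^2$. While $\zeta\le n^{-1/4}$, equation (11) reads

$$
dz_\pm/du=\pm Sz_\pm+\mathcal O(\epsilon\zeta+n^{-3}).
$$

Put $u_0=\log n/(10s_1)$ and $\gamma=s_d/(10s_1)$. On $[0,u_0]$, Grönwall's inequality gives $\zeta\le Cn^{-1/2}e^{s_1u}\log n$, which stays below $n^{-1/4}$. Duhamel's formula then gives $z_\pm(u_0)=e^{\pm Su_0}z_\pm(0)+\mathcal O(n^{-4/5})$.

At $u_0$ we therefore have $\sigma_d(z_+)\ge n^{\gamma-1/2}/(2\log n)$ and $\|z_-\|\le Cn^{-1/2}\log n$. Hence

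$$
N:=\operatorname{sym}(x^\top S^{-1}y)=\frac{z_+^\top S^{-1}z_+-z_-^\top S^{-1}z_-}{4\sqrt a}\succeq2n^{\gamma-1}I\qquad\text{at }u=u_0.
$$

### 5.2 Every mode escapes

The large modes can leave the linear regime first, so we must show that they do not suppress the small ones. We use $\det N$. Define

$$
\Theta_x=x^\top x\,(x^\top x+aI)^{-1/2},\qquad\Theta_y=y^\top y\,(y^\top y+a^{-1}I)^{-1/2}.
$$

By (11), $dN/du$ equals $\Theta_x+\Theta_y$ plus an error.

For a unit vector $b$, put $g^2=\|xb\|^2+\|yb\|^2\ge2s_d\,b^\top Nb$. Since $\|x\|,\|y\|\le CL$, the main term contributes at least $cg^2/L$ to $b^\top(dN/du)b$. The error contributes at most $C\epsilon Lg$ in absolute value. While $N\succeq n^{\gamma-1}I$, their ratio is at most $CL^3n^{-\gamma/2}=o(1)$. So

$$
dN/du\succeq\tfrac12(\Theta_x+\Theta_y)\succeq0,
$$

and this persists on $[u_0,L]$.

Adding a skew matrix to a positive definite matrix cannot decrease its determinant. So $\det N\le|\det x\det y|/\det S$. The AM–GM inequality, applied to the $2d$ eigenvalues of $N^{-1}\Theta_x$ and $N^{-1}\Theta_y$, now gives

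$$
\frac d{du}\log\det N\ge d\Big(\frac{\det\Theta_x\det\Theta_y}{(\det N)^2}\Big)^{\frac1{2d}}\ge c\Big(\det(x^\top x+aI)\det(y^\top y+a^{-1}I)\Big)^{-\frac1{4d}}.
$$

Suppose that $\sigma_d(x)\le2L^{3/4}$ throughout $[u_0,L]$. The last product of determinants is then at most $CL^{4d-1/2}$, so $\log\det N$ increases by at least $cL^{1/(8d)}=c\log^2n$. This is impossible, since $-d\log n\le\log\det N\le C\log L$. We conclude that

$$
\sigma_d(X_1(\tau_1))\ge2\alpha L^{3/4}\quad\text{for some }\tau_1\le\alpha L.\tag{12}
$$

On $[0,\tau_1]$, every matrix in (9) is $\mathcal O(\alpha L)=\mathcal O(\delta)$, so (9) holds there.

### 5.3 Growth in balance

Fix a constant horizon $\tau_2$, to be chosen in Section 5.4 in terms of $S$ alone. Define

$$
4c_0=\lambda_{\min}(S-T(\tau_2)^2),\qquad v(\tau)=\alpha L^{3/4}+c_0(\tau-\tau_1),
$$

$$
D=X_1-Y_1,\qquad\rho=\|X_2\|+\|Y_2\|,\qquad e=\|D\|+\rho.
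$$

Write $X_1=JO$, with $J\succeq0$ and $O$ orthogonal. The next estimates hold on $[0,\tau_1]$, and on $[\tau_1,\tau_2]$ for as long as

$$
\sigma_d(X_1)\ge v,\qquad e\le L^{-1/8}v,\qquad\|J-T\|\le L^{-1/8}.\tag{13}
$$

We will strictly improve each of these conditions, including at $\tau_1$. In this range the weights and their velocities are bounded, and $\Sigma:=\operatorname{sym}(S-X_1Y_1^\top)\succeq3c_0I$.

**The rescaled factors stay close.** Equation (10) gives $X_2'=-X_2|Y|+\mathcal O(\delta)$, and similarly for $Y_2$. So $\rho\le C(\alpha+\delta\tau)$. It also gives

$$
X_1'=\Sigma\widehat Y_1+\mathcal O(e+\delta),\qquad Y_1'=\Sigma\widehat X_1+\mathcal O(e+\delta).\tag{14}
$$

Pad $Y$ with zero rows to the height of $X$. By (3),

$$
-\langle D,\widehat X_1-\widehat Y_1\rangle\le\langle X_2-Y_2,\widehat X_2-\widehat Y_2\rangle\le\rho\,(\|\widehat X_2\|+\|\widehat Y_2\|).
$$

If $\delta\tau\le\alpha$, the right side is at most $C\alpha$. Otherwise $\tau\ge2\tau_1$, so $v\ge c_0\tau/2$, and (13) bounds it by $C\rho^2/v\le C\delta^2\tau$.

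The quantity $\mathcal E=\langle D,\Sigma^{-1}D\rangle$ therefore satisfies

$$
\mathcal E'\le C\big(\alpha+\delta^2\tau+\delta\sqrt{\mathcal E}+\mathcal E\big),\qquad\mathcal E(0)\le C\alpha^2.
$$

Grönwall's inequality, applied to the running maximum of $\mathcal E$, gives $e\le C(\alpha+\sqrt{\alpha\tau}+\delta\tau)$.

For $\tau\ge\tau_1$ we have $\tau\le\alpha L+v/c_0$, so $e\le C(\alpha\sqrt L+\sqrt{\alpha v}+\delta v)$. Since $\sqrt\alpha\le1/n\le\delta$,

$$
\frac ev\le CL^{-1/4},\qquad\int_{\tau_1}^\tau\frac ev\le C\Big(\alpha\sqrt L\log\frac1\alpha+\sqrt\alpha+\delta\Big)\le C\delta.\tag{15}
$$

**The common factor solves a Riccati equation.** Applying (3) to $\binom{X_1}0$ and $Y$ gives $\widehat Y_1=O+\mathcal O(e/v)$. So (14) becomes $X_1'=(S-J^2)O+E$, with $\|E\|\le C(e/v+\delta)$.

Differentiating $J^2=X_1X_1^\top$ shows that $K=J'-(S-J^2)$ solves

$$
KJ+JK=EO^\top J+JOE^\top.
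$$

Solving entrywise in an eigenbasis of $J$ gives $\|K\|\le2\|E\|$. Hence

$$
J'=S-J^2+\mathcal O(e/v+\delta).
$$

In particular $J'\succeq2c_0I$, so (12) gives $\sigma_d(X_1)\ge2v$. Since $T'=S-T^2$, Grönwall's inequality and (15) give $\|J-T\|\le C\delta$.

All three conditions in (13) are now improved, so they hold up to $\tau_2$. As $e\le C\delta$, this proves (9) on $[0,\tau_2]$.

### 5.4 Convergence to the solution manifold

Choose a neighborhood of the pairs $\big(\binom{\sqrt SO}0,\binom{\sqrt SO}0\big)$, of radius depending only on $S$, in which $\sigma_d(X),\sigma_d(Y)\ge\sqrt{s_d}/2$ and $\|R\|\le s_d/2$. There (10) gives

$$
R'=-R\widehat YY^\top-X\widehat X^\top R+\mathcal O(\delta\|R\|).\tag{16}
$$

Let $\Pi_X$ and $\Pi_Y$ project orthogonally off the column spaces of $X$ and $Y$. Since $\Pi_XR=\Pi_XM$ and $R\Pi_Y=M\Pi_Y$, we have

$$
\Pi_XR\Pi_Y=(\Pi_XR)M^+(R\Pi_Y),
$$

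which has norm at most $\|R\|^2/s_d\le\|R\|/2$. Thus $\|R\widehat Y\|^2+\|\widehat X^\top R\|^2\ge\frac34\|R\|^2$, and (16) yields $\|R\|'\le-c\|R\|$.

The speed is at most $C\|R\|$, and neither constant depends on $\tau_2$. So for a large enough constant $\tau_2$, the trajectory stays in the neighborhood and converges to zero loss. Moreover $\int_0^\infty\|R\|\,d\tau\le C$, and (2) gives $t_*\le C\sqrt{n/B}$.

It remains to prove (9) after $\tau_2$. Let $X_\circ$ and $Y_\circ$ have top block $T(\tau)O(\tau_2)$ and bottom block zero, and let $R_\circ$ be their residual. They solve (10) with no error term. Put $\Delta=\|X-X_\circ\|+\|Y-Y_\circ\|$. By (3) and (16),

$$
(R-R_\circ)'=-(R-R_\circ)\operatorname{diag}(T,0)-\operatorname{diag}(T,0)(R-R_\circ)+\mathcal O\big((\Delta+\delta)\|R\|\big).
$$

Let $r$ be the norm of $R-R_\circ$ with its bottom right block removed. Then

$$
r'\le-cr+C(\Delta+\delta)\|R\|,\qquad\Delta'\le2r+C(\Delta+\delta)\|R\|.
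$$

So $\Delta+2r/c+\delta$ has logarithmic derivative at most $C\|R\|$, which is integrable. It is $\mathcal O(\delta)$ at $\tau_2$, and hence at all later times. This completes the proof of Theorem 5. $\square$

## 6 The shape-corrected learning rate

Suppose the learning rate of $P$ is $\omega$ times that of $Q$, with $\Lambda^{-1}\le\omega\le\Lambda$. The law in Theorem 1(a) becomes $w_m(P)/\omega-w_n(Q)$.

Setting $a=\sqrt{n/m}/\omega$ and multiplying the clock by $\sqrt\omega$ recovers (10). The proof of Theorem 5 needs only that $a$ is bounded above and below. Under that theorem's hypotheses, the flow therefore ends at

$$
\boxed{\;Q^\top Q=\frac n{\omega^2m}\,P^\top P+\mathcal O(B/n).\;}
$$

Balance is restored by $\omega=\sqrt{n/m}$. Liu et al. (2025) scale each Muon update by the square root of its larger dimension, in order to equalize entrywise update sizes. That rule gives exactly this ratio.

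**Limitations.** All results use exact polar factors and isotropic Gaussian probes. The conservation law is exact for the mean flow; we do not claim it for finite steps. The classification assumes no momentum. Theorem 5 is asymptotic in the width and requires $\operatorname{rank}M=d$ and $B\le\sqrt n$. The anomalous experiment of Rhee et al. has $(n,m,d)=(50,20,20)$, $B=64$ and $\beta=0.9$. Corollary 2 covers its shape, and Theorem 5 agrees with the direction of its imbalance, but neither covers those exact hyperparameters.

## Appendix A. The iterates follow the mean flow

**Proposition 6.** *Let $\min(n,m)\ge\max(4d,16)$. Suppose a solution $\vartheta(t)=(P(t),Q(t))$ of (1) has full-rank factors and $R\ne0$ on $[0,t_0]$. Then it is the unique solution on that interval with its initial value. The iterates $\vartheta_k$ of (Muon) from the same point satisfy*

$$
\max_{k\le t_0/\eta}\|\vartheta_k-\vartheta(k\eta)\|\to0
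$$

*in probability as $\eta\to0$.*

In particular, this applies in Theorem 5 for every $t_0<t_*$.

*Proof.* We use the standard averaging argument (Kushner and Yin, 2003). Take a compact neighborhood $\mathcal K$ of the trajectory on which the factors have full rank and $R\ne0$.

On $\mathcal K$, the matrix $(\xi\bar R+Z^\perp)Q$ is Lipschitz in $\vartheta$ with constant $C(\xi+\|Z\|)$. By (8), the inverse of its least singular value has bounded third moment. The same holds for $(\xi\bar R+Z^\perp)^\top P$. So (3) and Cauchy–Schwarz show that the vector field (1) is Lipschitz on $\mathcal K$, which gives uniqueness.

Divide the steps into blocks of length $\ell$. For a block starting at $\vartheta\in\mathcal K$, form stationary buffers with the weights frozen at $\vartheta$. Use the true probes inside the block and independent probes before it. At step $j$ of the block, the true and frozen buffers differ in $L^1$ by $\mathcal O(\ell\eta+\beta^j)$.

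The least singular values of the frozen buffers are bounded below in probability, uniformly on $\mathcal K$. By (3), the true and frozen updates therefore differ in $L^1$ by at most $\phi(\ell\eta+\beta^j)$, for a bounded increasing function $\phi$ with $\phi(0+)=0$. Resampling the past shows in the same way that frozen updates $j$ steps apart have covariance $\mathcal O(\phi(\beta^j))$.

The average true update over a block thus differs from the field (1) at $\vartheta$ by an $L^1$ error that vanishes uniformly as $\eta\to0$ and then $\ell\to\infty$. Sum these errors over the blocks up to the first exit from $\mathcal K$, and apply Grönwall's inequality. This proves the convergence up to that exit, and hence also shows that the probability of exiting before $t_0$ tends to zero. $\square$
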